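# A Short Proof of the Spectral Error Estimates for Flow Optimal Control Problems with $H^1$-Norm State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Huang established a priori and a posteriori error estimates for the $Q_N$–$Q_{N-2}$ spectral approximation of a Stokes control problem on a rectangle, with a bound on the $H^1$-norm of the velocity. We give a short proof of both estimates. The Lagrange multiplier is an explicit quadratic function of the control and the state. The same function serves for the exact and the discrete problem, whether or not the constraint is active. This leads to one comparison inequality in $L^2$, which reduces both estimates to the linear Stokes equations. The proof covers every $N\ge2$. As in the original work, the a priori estimate assumes velocities in $H^m$, and pressures and reference control in $H^{m-1}$, with $m>1$.

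**AMS subject classifications:** 49M25, 65N15, 65N35

**Key words:** Optimal control, state constraint, Stokes equations, spectral method, Lagrange multiplier.

## 1. Introduction

In flow control one often wants to steer a velocity field towards a target while keeping the field and its gradient moderate. Such requirements lead to state constraints. Finite element error estimates for Stokes control problems can be found in [11], in [7] for pointwise state constraints, and in [13] for an $L^2$-norm state constraint.

Spectral methods are attractive when the solution is smooth. They were analyzed for elliptic control problems with an integral control constraint in [6], and with an $H^1$-norm state constraint in [4]. Chen and Huang [5] treated the Stokes equations on a rectangle with an $H^1$-norm state constraint. Their main results are an a priori estimate [5, Theorem 2.1] and an a posteriori estimate [5, Theorem 3.1].

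Most of the work in [5] goes into the constraint. The a priori proof needs uniform bounds for the discrete solution, an estimate of the multiplier, and an energy estimate for the control [5, Lemmas 2.2, 2.4, 2.5]. The a posteriori proof needs a second multiplier estimate [5, Lemma 3.2] and a second energy estimate. Three of these five arguments split into cases according to which constraints are active.

Here the five arguments are replaced by two short lemmas. The starting point is the formula
$$d^2\lambda=(y_0-y,y)+\alpha(u_0-u,u)$$
for the multiplier $\lambda$ in terms of the state $y$ and the control $u$. It holds unchanged for the discrete solution. Completing the square gives the uniform bounds, and subtracting the two formulas gives the multiplier estimate. A single energy estimate then serves for both theorems, with the exact and discrete Stokes operators exchanging roles. Neither lemma involves case distinctions, pressures or polynomial approximation. No lemma of [5] is assumed. The only outside inputs to the two theorems are the inf-sup theory of the Stokes problem, the existence of a stream function, and three scalar approximation bounds, all stated below.

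Several ingredients have precedents. The identity $(u+y,y)=\|y\|_1^2$, and the idea of testing the co-state equation with the state, occur in [5]. We keep the outcome as an exact formula and eliminate the co-state from it. Control errors are reduced to errors of linear problems by Vierling [16], a priori and for pointwise constraints, and by Kohls, Rösch and Siebert [10], a posteriori and for control constraints. The splitting (2.9) about the mean of two multipliers is a familiar device for quadratic constraints; a recent instance is [12]. The linear Stokes estimates in Lemmas 2.1 and 3.1 are classical (see [2, 8, 14] for the methods), and we include their proofs.

Throughout, $\Omega\subset\mathbb R^2$ is a rectangle with sides parallel to the axes and $N\ge2$ is an integer. We write $(\cdot,\cdot)$ for the $L^2$ inner product and $\|\cdot\|_s$ for the $H^s$-norm, with $\|v\|_1^2=\|v\|_0^2+\|\nabla v\|_0^2$. The constant $C$ depends only on $\Omega$, $\alpha$, $d$, $\|y_0\|_0$, $\|u_0\|_0$ and the Sobolev index involved. Section 2 contains the two lemmas and the a priori estimate, Section 3 the a posteriori estimate, and Section 4 some closing comments.

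## 2. A priori error estimates

Put $U=L^2(\Omega)^2$, $Y=H_0^1(\Omega)^2$ and $Q=\{q\in L^2(\Omega):\int_\Omega q\,dx=0\}$. Given $y_0,u_0\in U$ and $\alpha,d>0$, the control problem is
$$
\begin{aligned}
&\min\ \tfrac12\|y-y_0\|_0^2+\tfrac\alpha2\|u-u_0\|_0^2\quad\text{over }(y,r,u)\in Y\times Q\times U,\\
&-\Delta y+\nabla r=u,\qquad \nabla\cdot y=0,\qquad \|y\|_1\le d .
\end{aligned}\tag{2.1}
$$
Let $Q_n$ be the space of polynomials of degree at most $n$ in each variable. Let $P_n$ be the $L^2$ projection onto $Q_n$, applied componentwise to vector fields. The discrete spaces are
$$U_N=(Q_N)^2,\qquad Y_N=U_N\cap Y,\qquad M_{N-2}=Q_{N-2}\cap Q .$$

Set $a(v,w)=(\nabla v,\nabla w)$ and $b(v,q)=(\nabla\cdot v,q)$, and let $(X,M)$ be either $(Y,Q)$ or $(Y_N,M_{N-2})$. The inf-sup condition
$$\sup_{0\ne w\in X}\frac{b(w,q)}{\|w\|_1}\ge\beta\|q\|_0\qquad\forall q\in M$$
holds with $\beta=c$ for the first pair [8] and with $\beta=cN^{-1/2}$ for the second [2, 15], where $c=c(\Omega)>0$. By Brezzi's theorem [3, Chapter 4], for $\ell\in X'$ and $\chi\in L^2(\Omega)$ the problem
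$$a(v,w)-b(w,q)=\ell(w)\quad\forall w\in X,\qquad b(v,\phi)=(\chi,\phi)\quad\forall\phi\in M\tag{2.2}$$
has a unique solution $(v,q)\in X\times M$, and
$$\|v\|_1+\beta\|q\|_0\le C\big(\|\ell\|_{X'}+\beta^{-1}\|\chi\|_0\big).\tag{2.3}$$

For $f\in U$, $\ell=(f,\cdot)$ and $\chi=0$, denote the solution by $(Sf,Rf)$ for the first pair and by $(S_Nf,R_Nf)$ for the second. Then
$$\|Sf\|_1+\|Rf\|_0\le C\|f\|_0,\qquad \|S_Nf\|_1+N^{-1/2}\|R_Nf\|_0\le C\|f\|_0 .\tag{2.4}$$
Let $T$ be $S$ or $S_N$. Taking $w=Th$ in (2.2) gives $(f,Th)=a(Tf,Th)$, because the pressure term vanishes. Hence, for all $f,h\in U$,
$$(f,Th)=(Tf,h),\qquad (f,Tf)\ge0,\qquad (f+Tf,Tf)=\|Tf\|_1^2 .\tag{2.5}$$

The discrete control problem minimizes the cost in (2.1) over $u_N\in U_N$, subject to $y_N=S_Nu_N$ and $\|y_N\|_1\le d$. Both problems are strongly convex in the control, and the zero control is strictly feasible. By (2.5), the gradient of $f\mapsto\frac12\|Tf\|_1^2$ is $T(f+Tf)$. The Karush–Kuhn–Tucker conditions for (2.1) are therefore
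$$y=Su,\qquad r=Ru,\qquad y^*=Sg,\qquad r^*=-Rg,\tag{2.6a}$$
$$g=y-y_0+\lambda(u+y),\qquad y^*=\alpha(u_0-u),\tag{2.6b}$$
$$\lambda\ge0,\qquad \|y\|_1\le d,\qquad \lambda\|y\|_1^2=\lambda d^2 .\tag{2.6c}$$
For the discrete problem they are, with $u_N\in U_N$,
$$y_N=S_Nu_N,\qquad r_N=R_Nu_N,\qquad y_N^*=S_Ng_N,\qquad r_N^*=-R_Ng_N,\tag{2.7a}$$
$$g_N=y_N-y_0+\lambda_N(u_N+y_N),\qquad y_N^*=\alpha(P_Nu_0-u_N),\tag{2.7b}$$
$$\lambda_N\ge0,\qquad \|y_N\|_1\le d,\qquad \lambda_N\|y_N\|_1^2=\lambda_Nd^2 .\tag{2.7c}$$
These are the systems (2.10)–(2.11) and (2.15)–(2.16) of [5] in operator form. We abbreviate
$$\delta u=u-u_N,\qquad E=S-S_N,\qquad \theta=\|u_0-P_Nu_0\|_0,$$
and define $\delta y,\delta r,\delta y^*,\delta r^*,\delta g,\delta\lambda$ in the same way as $\delta u$.

We use three standard bounds for scalar functions (see [2], and also [1] for the third), in which $s$ is real and $n\ge0$:
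$$\|v-P_nv\|_0\le C(n+1)^{-s}\|v\|_s,\qquad v\in H^s(\Omega),\ s\ge0,\tag{2.8a}$$
$$\inf_{v_N\in Q_N\cap H_0^1(\Omega)}\|v-v_N\|_0\le CN^{-1}\|v\|_1,\qquad v\in H_0^1(\Omega),\tag{2.8b}$$
$$\inf_{v_N\in Q_N\cap H_0^2(\Omega)}\|v-v_N\|_2\le CN^{2-s}\|v\|_s,\qquad v\in H^s(\Omega)\cap H_0^2(\Omega),\ s\ge2.\tag{2.8c}$$

The first lemma concerns only the linear Stokes equations.

**Lemma 2.1.** *Let $m\ge1$, and let $f\in U$ satisfy $Sf\in H^m(\Omega)^2$ and $Rf\in H^{m-1}(\Omega)$. Then*
$$\|Ef\|_1+N^{-1/2}\|(R-R_N)f\|_0\le CN^{1-m}\big(\|Sf\|_m+\|Rf\|_{m-1}\big).$$

*Proof.* Write $v=Sf$ and $q=Rf$. Since $v\in Y$ is divergence-free and $\Omega$ is simply connected, $v=(\partial_2\psi,-\partial_1\psi)$ for some $\psi\in H_0^2(\Omega)$ [8, Chapter I, §3]. Poincaré's inequality gives $\|\psi\|_{m+1}\le C\|v\|_m$.

Let $\psi_N\in Q_N\cap H^2_0(\Omega)$ be the best $H^2$ approximation of $\psi$, and put
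$$v_N=(\partial_2\psi_N,-\partial_1\psi_N)\in Y_N,\qquad q_N=P_{N-2}q\in M_{N-2}.$$
Then $\nabla\cdot v_N=0$, and by (2.8a) and (2.8c),
$$\|v-v_N\|_1+\|q-q_N\|_0\le CN^{1-m}\big(\|v\|_m+\|q\|_{m-1}\big).$$
The pair $(S_Nf-v_N,\,R_Nf-q_N)$ solves the discrete problem (2.2) with $\chi=0$ and $\ell(w)=a(v-v_N,w)-b(w,q-q_N)$. Apply (2.3) and the triangle inequality. □

The next two lemmas contain the whole treatment of the constraint. Both use the following consequence of (2.6b) and (2.7b), where $\mu=\frac12(\lambda+\lambda_N)\ge0$:
$$\delta g=(1+\mu)\,\delta y+\mu\,\delta u+\tfrac12\,\delta\lambda\,(u+y+u_N+y_N).\tag{2.9}$$

**Lemma 2.2.** *Solutions of (2.6) and (2.7) satisfy*
$$
\begin{aligned}
d^2\lambda&=(y_0-y,y)+\alpha(u_0-u,u),\\
d^2\lambda_N&=(y_0-y_N,y_N)+\alpha(u_0-u_N,u_N).
\end{aligned}\tag{2.10}
$$
*Consequently $\lambda$, $\lambda_N$ and the $L^2$-norms of $u,u_N,y,y_N$ are at most $C$, and*
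$$|\delta\lambda|+\|\delta g\|_0\le C\big(\|\delta u\|_0+\|\delta y\|_0\big).\tag{2.11}$$

*Proof.* By (2.5) and (2.6),
$$d^2\lambda=\lambda(u+y,y)=(y_0-y,y)+(g,y),\qquad (g,y)=(g,Su)=(y^*,u)=\alpha(u_0-u,u).$$
The same computation applies to (2.7), since $(P_Nu_0,u_N)=(u_0,u_N)$. This proves (2.10).

The inequality $2(z_0-z,z)\le\|z_0\|_0^2-\|z\|_0^2$ turns (2.10) into
$$2d^2\lambda+\|y\|_0^2+\alpha\|u\|_0^2\le\|y_0\|_0^2+\alpha\|u_0\|_0^2,$$
and likewise for the discrete solution. These are the asserted bounds. Subtracting the two lines of (2.10) gives
$$d^2\,\delta\lambda=(y_0-y-y_N,\delta y)+\alpha(u_0-u-u_N,\delta u).$$
This bounds $|\delta\lambda|$, and (2.9) then bounds $\|\delta g\|_0$. □

**Lemma 2.3.** *Solutions of (2.6) and (2.7) satisfy*
$$\|\delta u\|_0+\|\delta g\|_0+|\delta\lambda|\le C\Big(\theta+\min\big\{\|Eu\|_0+\|Eg\|_0,\ \|Eu_N\|_0+\|Eg_N\|_0\big\}\Big).$$

*Proof.* Let $(T,\rho,\rho^*)$ be either $(S_N,Eu,Eg)$ or $(S,Eu_N,Eg_N)$, and put $\varepsilon=\theta+\|\rho\|_0+\|\rho^*\|_0$. For both choices,
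$$\delta y=T\delta u+\rho,\qquad \delta y^*=T\delta g+\rho^*.\tag{2.12}$$
By (2.4) and (2.11),
$$|\delta\lambda|+\|\delta g\|_0\le C\big(\|\delta u\|_0+\varepsilon\big).\tag{2.13}$$
It therefore suffices to show that $\|\delta u\|_0\le C\varepsilon$.

We first bound $(\delta g,\delta y)$ from below. By (2.5),
$$(u+y+u_N+y_N,\delta y)=\|y\|_1^2-\|y_N\|_1^2+\kappa,$$
where
$$\kappa=(u_N,y)-(u,y_N)=(Eu,u_N)=(Eu_N,u).$$
Thus $|\kappa|\le C\|\rho\|_0$ for either choice of $\rho$. Conditions (2.6c) and (2.7c) give
$$\delta\lambda\,\big(\|y\|_1^2-\|y_N\|_1^2\big)=\lambda\big(d^2-\|y_N\|_1^2\big)+\lambda_N\big(d^2-\|y\|_1^2\big)\ge0 .$$
Also $(\delta u,\delta y)\ge(\delta u,\rho)$, by (2.12) and $(\delta u,T\delta u)\ge0$. Taking the inner product of (2.9) with $\delta y$ and dropping the nonnegative terms, we obtain
$$(\delta g,\delta y)\ge\mu(\delta u,\rho)+\tfrac12\kappa\,\delta\lambda .\tag{2.14}$$

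Now $\alpha\,\delta u=\alpha(u_0-P_Nu_0)-\delta y^*$ by (2.6b) and (2.7b). Take the inner product with $\delta u$. Using (2.12) and the symmetry of $T$, then (2.14), and finally (2.13) and $\mu\le C$, we find
$$
\begin{aligned}
\alpha\|\delta u\|_0^2&=\big(\alpha(u_0-P_Nu_0)-\rho^*,\delta u\big)-(\delta g,\delta y-\rho)\\
&\le\big(\alpha(u_0-P_Nu_0)-\rho^*-\mu\rho,\delta u\big)+(\delta g,\rho)-\tfrac12\kappa\,\delta\lambda\\
&\le C\varepsilon\big(\|\delta u\|_0+\varepsilon\big).
\end{aligned}
$$
Young's inequality yields $\|\delta u\|_0\le C\varepsilon$. □

The a priori estimate follows from the first entry of the minimum.

**Theorem 2.1.** *Let $N\ge2$, and let $(y,r,u,y^*,r^*,\lambda)$ and $(y_N,r_N,u_N,y_N^*,r_N^*,\lambda_N)$ solve (2.6) and (2.7). Suppose that, for some real $m>1$,*
$$y,y^*\in H^m(\Omega)^2,\qquad r,r^*\in H^{m-1}(\Omega),\qquad u_0\in H^{m-1}(\Omega)^2 .$$
*Then*
$$
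\begin{aligned}
&\|y-y_N\|_1+\|y^*-y_N^*\|_1+N^{-1/2}\|r-r_N\|_0+N^{-1/2}\|r^*-r_N^*\|_0\\
&\qquad+|\lambda-\lambda_N|+\|u-u_N\|_0\le CN^{1-m}\xi,
\end{aligned}
$$
*where $\xi=\|y\|_m+\|r\|_{m-1}+\|y^*\|_m+\|r^*\|_{m-1}+\|u_0\|_{m-1}$.*

*Proof.* Lemma 2.1 with $f=u$ and $f=g$, together with (2.8a), gives
$$\|Eu\|_1+\|Eg\|_1+N^{-1/2}\big(\|(R-R_N)u\|_0+\|(R-R_N)g\|_0\big)+\theta\le CN^{1-m}\xi .$$
By Lemma 2.3, $\|\delta u\|_0+\|\delta g\|_0+|\delta\lambda|\le CN^{1-m}\xi$. The other four errors are
$$
\begin{aligned}
\delta y&=S_N\delta u+Eu, &\delta r&=R_N\delta u+(R-R_N)u,\\
\delta y^*&=S_N\delta g+Eg, &-\delta r^*&=R_N\delta g+(R-R_N)g,
\end{aligned}
$$
and the second bound in (2.4) finishes the proof. □

Theorem 2.1 contains [5, Theorem 2.1], where $N$ is taken sufficiently large and $\xi$ has the additional term $\|u\|_{m-1}$.

**Remark 2.1.** Only $L^2$-norms occur in Lemma 2.3, and this gives a by-product that is not used elsewhere in the paper. If $u_0\in H^m(\Omega)^2$ in Theorem 2.1, then
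$$\|u-u_N\|_0+|\lambda-\lambda_N|\le CN^{-m}\big(\xi+\|u_0\|_m\big).$$
To see this, let $f\in\{u,g\}$ and $h\in U$. Test the equation for $Sh$ with $Ef$, and the equations for $Sf$ and $S_Nf$ with $S_Nh$. Since $b(Sh,\cdot)=0$, and $b(Ef,\cdot)$ and $b(S_Nh,\cdot)$ vanish on $M_{N-2}$, we get
$$(Ef,h)=a(Ef,Eh)-b\big(Eh,Rf-P_{N-2}Rf\big)-b\big(Ef,Rh-P_{N-2}Rh\big).$$
On a convex polygon, $\|Sh\|_2+\|Rh\|_1\le C\|h\|_0$ [9]. Lemma 2.1 and (2.8a), used with index $m$ for $f$ and index $2$ for $h$, give $\|Ef\|_0\le CN^{-m}\xi$. Since $\theta\le CN^{-m}\|u_0\|_m$, the claim follows from Lemma 2.3.

## 3. A posteriori error estimates

No further analysis of the control problem is required. We need only the residual counterpart of Lemma 2.1.

**Lemma 3.1.** *For every $f\in U$,*
$$\|Ef\|_1+\|(R-R_N)f\|_0\le C\big(N^{-1}\|f+\Delta S_Nf-\nabla R_Nf\|_0+\|\nabla\cdot S_Nf\|_0\big).$$

*Proof.* Put $F=f+\Delta S_Nf-\nabla R_Nf$. The pair $(Ef,(R-R_N)f)$ solves the continuous problem (2.2) with $\chi=-\nabla\cdot S_Nf$ and
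$$\ell(w)=(f,w)-a(S_Nf,w)+b(w,R_Nf)=(F,w).$$
This functional vanishes on $Y_N$. Hence, by (2.8b),
$$|\ell(w)|\le\|F\|_0\inf_{w_N\in Y_N}\|w-w_N\|_0\le CN^{-1}\|F\|_0\|w\|_1 .$$
Apply (2.3). □

The second entry of the minimum in Lemma 2.3 now gives [5, Theorem 3.1].

**Theorem 3.1.** *Let $N\ge2$, and let $(y,r,u,y^*,r^*,\lambda)$ and $(y_N,r_N,u_N,y_N^*,r_N^*,\lambda_N)$ solve (2.6) and (2.7). Then*
$$\|y-y_N\|_1+\|y^*-y_N^*\|_1+\|r-r_N\|_0+\|r^*-r_N^*\|_0+|\lambda-\lambda_N|+\|u-u_N\|_0\le C(\eta+\theta),$$
*where $\theta=\|u_0-P_Nu_0\|_0$ and*
$$
\begin{aligned}
\eta={}&N^{-1}\|\Delta y_N-\nabla r_N+u_N\|_0+\|\nabla\cdot y_N\|_0\\
&+N^{-1}\|\Delta y_N^*+\nabla r_N^*+y_N-y_0+\lambda_N(u_N+y_N)\|_0+\|\nabla\cdot y_N^*\|_0 .
\end{aligned}
$$

*Proof.* Lemma 3.1 with $f=u_N$ and $f=g_N$ gives
$$\|Eu_N\|_1+\|Eg_N\|_1+\|(R-R_N)u_N\|_0+\|(R-R_N)g_N\|_0\le C\eta .$$
By Lemma 2.3, $\|\delta u\|_0+\|\delta g\|_0+|\delta\lambda|\le C(\eta+\theta)$. This time we write
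$$
\begin{aligned}
\delta y&=S\delta u+Eu_N, &\delta r&=R\delta u+(R-R_N)u_N,\\
\delta y^*&=S\delta g+Eg_N, &-\delta r^*&=R\delta g+(R-R_N)g_N,
\end{aligned}
$$
and use the first bound in (2.4). □

## 4. Conclusions and future works

Both error estimates of [5] follow from the multiplier formula (2.10) and one comparison inequality, combined with the usual estimates for the linear Stokes equations. The scheme and the estimator are unchanged, so we refer to [5] for numerical results.

Lemmas 2.2 and 2.3 use the Stokes operators only through (2.5) and their uniform boundedness on $L^2$. They are therefore a natural starting point for other conforming mixed discretizations, such as $hp$ spectral elements. Formula (2.10) does rely on the constraint being a single norm bound, and the argument does not cover pointwise state constraints.
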